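\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}^0}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Derivative-Free Policy Optimization:\\ A Short Proof by Reflection and Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Malik, Pananjady, Bhatia, Khamaru, Bartlett and Wainwright on zero-order optimization of locally smooth Polyak--\L ojasiewicz functions. A reflection of the random direction bounds the bias of the gradient estimate. A single induction then bounds the probability that the algorithm either becomes unstable or ends at an inaccurate point. The proof is self-contained, and uses no smoothed objective, stopping time or martingale inequality. It retains the original constants and dispenses with two hypotheses. We also derive the resulting rates for linear quadratic systems directly.
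\end{abstract}

\section{Introduction}

Random search is among the simplest methods in model-free reinforcement learning: perturb the policy, observe a noisy cost, and move accordingly. Even for the linear quadratic regulator (LQR), its analysis meets an obstacle. The cost is infinite outside the set of stabilizing policies, and is uniformly smooth only on sublevel sets. Progress can be certified only while the iterates stay in such a set, and they stay there only because they make progress.

Malik et al.~\cite[Theorem 1]{malik} overcame this obstacle for all locally smooth functions that satisfy the Polyak--\L ojasiewicz (PL) inequality. They first obtain a one-step inequality by way of a smoothed objective, whose gradient is given by Stokes' theorem~\cite{flaxman}. They then analyze the trajectory twice. A recursion controls the error before the exit time from a sublevel set, and a stopped supermartingale with a maximal inequality controls the exit time. Markov's inequality and a union bound join the two estimates. This paper is about the following question: \emph{can stability and accuracy be obtained together, from one elementary estimate?}

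\paragraph{Related work:}
Fazel et al.~\cite{fazel} proved the PL inequality for LQR and the global convergence of policy gradient methods. The stopping-time scheme of~\cite{malik} has since been adapted to distributed control~\cite{furieri}, to other gradient estimates~\cite{moghaddam}, and to questions of robustness~\cite{robust}. More recently, Song et al.~\cite{song} obtained almost sure rates from a confinement lemma followed by a recursion. Li and Xie~\cite{lixie} obtained polylogarithmic dependence on the confidence level by applying Azuma's inequality to a truncated process, taking the bias bound from~\cite{malik}. These last two sets of rates use decreasing step-sizes, and are stronger than the theorem considered here in ways that we do not pursue.

Two ideas in our proof come from earlier work. We complete the square in the descent inequality as Ajalloeian and Stich~\cite{ajalloeian} do for biased gradients of globally smooth functions. Bounding an exit probability by a Lyapunov function goes back to Kushner~\cite{kushner}, and it is known in safety verification that such bounds can be proved by dynamic programming~\cite{laurenti,barrier}, also with time-varying functions~\cite{mazouz}. Our induction is of this kind. No result from these papers is assumed in the proof.

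\paragraph{Our contributions:}
We simplify both halves of the argument. The whole analysis of the trajectory is replaced by the claim that the failure probability is at most an explicit \emph{affine} function of the starting cost. This function exceeds one outside the sublevel set, so the claim is trivially true exactly where smoothness is unavailable. Inside the set it propagates by linearity of expectation, in the single line~\eqref{eq:induction}. The smoothed objective is replaced by pairing each direction with its mirror image, which reduces the bias bound to the mean value theorem.

\paragraph{Main Theorem (informal).}
\emph{Theorem 1 of~\cite{malik} holds with the same step-size, iteration count and success probability, without the Lipschitz assumption on the function and without the first of the three restrictions on the smoothing radius.}

\medskip
The complete proof is Section~\ref{sec:proof}. The material on LQR is not used there. It is included so that the $\widetilde{\mathcal O}(1/\epsilon^2)$ and $\widetilde{\mathcal O}(1/\epsilon)$ rates announced in~\cite{malik} are also established without appeal to the lemmas of~\cite{fazel,malik}.

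\section{Background and problem set-up}

We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm for matrices, and $\|\cdot\|_{\rm op}$ for the operator norm.

\subsection{Optimization background}

Let $f(x)=\E_\xi[F(x,\xi)]$ be continuously differentiable on a domain $\mathcal X\subseteq\mathbb R^d$, with a global minimizer $x^*$. Given a non-optimal starting point $x_0$, set
\[
\Delta(x):=f(x)-f(x^*),\qquad \Delta_0:=\Delta(x_0),\qquad
\G:=\{x\in\mathcal X\mid \Delta(x)\le 10\Delta_0\}.
\]
We assume that there are positive constants $\phi_0,\rho_0,\mu$ such that, for every $x\in\G$:
\begin{itemize}
\item[(A1)] \emph{Local smoothness.} If $\|y-x\|\le\rho_0$, then $f$ is defined at $y$ and $\|\nabla f(y)-\nabla f(x)\|\le\phi_0\|y-x\|$.
\item[(A2)] \emph{PL inequality.} $\|\nabla f(x)\|^2\ge\mu\,\Delta(x)$.
\end{itemize}
That $f$ is defined on these balls is implicit in~\cite{malik}, where queries and steps may land anywhere in them. Integrating (A1) along a segment gives
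\begin{equation}\label{eq:descent}
\Delta(x+h)\le\Delta(x)+\ip{\nabla f(x)}{h}+\frac{\phi_0}{2}\|h\|^2
\qquad\text{for } x\in\G,\ \|h\|\le\rho_0 .
\end{equation}

\subsection{Optimal control background}

A policy $K\in\mathbb R^{k\times m}$ has dimension $D=mk$. It generates states $s_{t+1}=(A-BK)s_t+z_t$ and incurs the cost
\begin{equation}\label{eq:cost}
\sum_{t\ge0}\gamma^t\,s_t^\top(Q+K^\top RK)s_t,\qquad Q,R\succ0 .
\end{equation}
Under \emph{random initialization}, $s_0$ is random, $z_t=0$ and $\gamma\in(0,1]$. Under \emph{noisy dynamics}, $s_0=0$, the $z_t$ are i.i.d.\ and $\gamma\in(0,1)$. The random vectors have mean zero, identity covariance, and squared norm at most $C_m$.

In the first model, let $F(K,\xi)$ be the cost~\eqref{eq:cost}, and let $\C(K)$ be its mean. In the second, let $F(K,\xi)$ be~\eqref{eq:cost} multiplied by $(1-\gamma)/\gamma$, which merely rescales the tolerance and the step-size. We are given a policy $K_0$ with $\C(K_0)<\infty$, and $K^*$ denotes the optimal policy. Put $J:=10\,\C(K_0)$ and $\kappa:=J/\sigma_{\min}(Q)$, and define
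\[
\rho_0:=\min\Big\{\frac{1}{8\kappa^{3/2}\|B\|_{\rm op}},\ \frac12\sqrt{\frac{\sigma_{\min}(Q)}{\|R\|_{\rm op}}}\Big\},\quad
\lambda:=\frac{16\kappa J}{\rho_0},\quad
\phi_0:=\frac{2\lambda}{\rho_0},\quad
\mu:=\frac{4\sigma_{\min}(Q)\sigma_{\min}(R)}{\C(K^*)} .
\]
The next lemma is proved in Appendix~\ref{app:lqr}.

\begin{lemma}[Properties of the LQR cost]\label{lem:lqr}
Take $f=\C$ and $x_0=K_0$.
\begin{itemize}
\item[(a)] Conditions (A1) and (A2) hold with the constants above.
\item[(b)] Within distance $\rho_0$ of $\G$ we have $\|\nabla\C\|\le\lambda$ and, under random initialization, $\|\nabla_K F\|\le C_m\lambda$.
\item[(c)] In both models, if $\C(K)<\infty$ then $\E F(K,\xi)=\C(K)$ and $0\le F(K,\xi)\le N\C(K)$. Here $N=C_m$ under random initialization, and $N=C_m\frac{1+\sqrt\gamma}{1-\sqrt\gamma}$ under noisy dynamics.
\end{itemize}
\end{lemma}

\section{Main results}

\subsection{Stochastic zero-order algorithm}

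Fix a step-size $\eta>0$ and a smoothing radius $r>0$. With $u$ uniform on the unit sphere of $\mathbb R^d$ and independent of $\xi$, the one-point and two-point gradient estimates are, respectively,
\[
g(x)=\frac dr\,F(x+ru,\xi)\,u
\qquad\text{and}\qquad
g(x)=\frac{d}{2r}\big[F(x+ru,\xi)-F(x-ru,\xi)\big]u .
\]
The algorithm iterates $x_{t+1}=x_t-\eta g(x_t)$ with either estimate, drawing a fresh pair $(u,\xi)$ at each step. Let $G_\infty$ and $G_2$ be constants such that, for all $x\in\G$,
\[
\|g(x)\|\le G_\infty\ \text{ almost surely},\qquad \E\|g(x)-\E g(x)\|^2\le G_2 .
\]

\subsection{Convergence guarantees}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $\epsilon\in(0,120\Delta_0)$ and $\ell:=\log(120\Delta_0/\epsilon)$ satisfy $\epsilon\ell<\frac{10}{3}\Delta_0$, and let
\begin{equation}\label{eq:params}
\eta\le\min\Big\{\frac{\epsilon\mu}{240\phi_0G_2},\ \frac1{2\phi_0},\ \frac{\rho_0}{G_\infty}\Big\},
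\qquad
r\le\min\Big\{\frac1{2\phi_0}\sqrt{\frac{\epsilon\mu}{30}},\ \rho_0\Big\},
\qquad
T=\Big\lceil\frac{4\ell}{\eta\mu}\Big\rceil .
\end{equation}
Then with probability greater than $3/4$, the iterates $x_0,\dots,x_T$ all lie in $\G$ and $f(x_T)-f(x^*)\le\epsilon$.
\end{theorem}

This contains Theorem 1 of~\cite{malik}. The condition $\epsilon<120\Delta_0$ says only that $T$ is positive, and we have made the rounding of $T$ explicit. The original statement assumes in addition that $f$ is locally $\lambda_0$-Lipschitz on $\G$, and that
\[
r\le\frac{\theta_0\mu}{8\phi_0}\sqrt{\frac{\epsilon}{15}},
\qquad\text{where }\theta_0=\min\Big\{\frac1{2\phi_0},\frac{\rho_0}{\lambda_0}\Big\}.
\]
For small $\epsilon$, dropping this restriction enlarges the admissible $r^2$ by the factor $\max\{1,8/(\theta_0^2\mu)\}$. With one-point feedback, where $G_2$ scales as $r^{-2}$, the bound on the number of queries improves by the same factor.

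\subsection{Consequences for LQR optimization}

\begin{corollary}\label{cor:lqr}
For the LQR problem, let $\epsilon$ be as in Theorem~\ref{thm:main} and take $r=\min\{\frac1{2\phi_0}\sqrt{\epsilon\mu/30},\,J/\lambda\}$. Then the values of $G_\infty$ and $G_2$ in Table~\ref{tab:lqr} are valid. Consequently, with $\eta$ and $T$ as in~\eqref{eq:params}, we have $\C(K_T)-\C(K^*)\le\epsilon$ with probability greater than $3/4$.
\end{corollary}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
Query model & $G_\infty$ & $G_2$ & $T$\\ \hline
One-point, either model & $2DNJ/r$ & $(2DNJ/r)^2$ & $\mathcal O\big(D^2N^2J^2\phi_0^3\,\ell/(\mu^3\epsilon^2)\big)$\\
Two-point, random initialization & $DC_m\lambda$ & $2DC_m^2\lambda^2$ & $\mathcal O\big(DC_m^2\lambda^2\phi_0\,\ell/(\mu^2\epsilon)\big)$
\end{tabular}
\caption{Bounds for LQR. The last column is for small $\epsilon$ and the largest admissible $\eta$.}
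\label{tab:lqr}
\end{table}

These are the rates in $\epsilon$ and $D$ of Corollaries 1--3 of~\cite{malik}. The remaining factors are expressed through the constants of Lemma~\ref{lem:lqr}, and differ from theirs.

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $\alpha:=\eta\mu/2$ and $c:=\epsilon/80$. Say that a run of the algorithm \emph{fails} if one of its points, the first included, lies outside $\G$, or if its last point has $\Delta>\epsilon$. Let $p_n(x)$ be the probability that a run of $n$ steps started at $x$ fails. The set $\G$ stays fixed as $x$ varies.

\begin{proposition}\label{prop:affine}
For all $n\ge0$ and $x\in\mathcal X$, we have $p_n(x)\le V_n(\Delta(x))$, where
\[
V_n(z):=\frac{z+n\alpha c}{10\Delta_0}+\frac{c+(1-\alpha)^n(z-c)}{\epsilon}.
\]
\end{proposition}

The proposition rests on a bound for one step $x^+:=x-\eta g(x)$, which we prove in Section~\ref{sec:step}.

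\begin{lemma}\label{lem:step}
For every $x\in\G$, we have $\E\Delta(x^+)\le(1-\alpha)\Delta(x)+\alpha c$. Moreover, $\alpha\le1/2$.
\end{lemma}

We first deduce the theorem. The choice of $T$ gives $2\ell\le\alpha T\le2\ell+\frac12$. Hence $\alpha T\epsilon<(\frac{20}{3}+60)\Delta_0$ and $(1-\alpha)^T\le e^{-\ell}=\epsilon/(120\Delta_0)$, so that
\[
p_T(x_0)\le\frac1{10}+\frac{\alpha T\epsilon}{800\Delta_0}+\frac1{80}+\frac{(1-\alpha)^T\Delta_0}{\epsilon}
\le\frac1{10}+\frac1{12}+\frac1{80}+\frac1{120}<\frac14 .
\]

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
We use induction on $n$, and write $z=\Delta(x)$. The second numerator in $V_n(z)$ is a convex combination of $c$ and $z$, so it is nonnegative. If $x\notin\G$, then $V_n(z)>1$ for every $n$ and there is nothing to prove. So let $x\in\G$. Then $p_0(x)=\mathbf 1\{z>\epsilon\}\le V_0(z)$. If the claim holds for $n$, then
\begin{equation}\label{eq:induction}
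p_{n+1}(x)\overset{(i)}{=}\E\,p_n(x^+)\le\E\,V_n(\Delta(x^+))
\overset{(ii)}{\le}V_n\big((1-\alpha)z+\alpha c\big)
=V_{n+1}(z)-\frac{\alpha z}{10\Delta_0},
\end{equation}
which gives the claim for $n+1$. Step (i) conditions on the first move. Step (ii) is Lemma~\ref{lem:step}, since $V_n$ is affine and increasing.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:step}}\label{sec:step}

Fix $x\in\G$, and write $v=\nabla f(x)$ and $\bar g=\E g(x)$.

\paragraph{The bias is at most $\phi_0r$:}
Averaging over $\xi$ gives $\bar g=\frac dr\E[f(x+ru)u]$ for both estimates, since $-u$ has the same law as $u$. Fix a unit vector $e$, put $w=\ip ue$, and let $u'=u-2we$ be the mirror image of $u$. It is also uniform on the sphere, and $\ip{u'}{e}=-w$. Therefore
\[
\ip{\bar g}{e}=\frac d{2r}\,\E\Big[\big(f(x+ru)-f(x+ru')\big)\,w\Big].
\]
The chord from $x+ru'$ to $x+ru$ is the vector $2rwe$, and it stays within distance $r\le\rho_0$ of $x$. By the mean value theorem and (A1),
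\[
\big|f(x+ru)-f(x+ru')-2rw\ip ve\big|\le2r|w|\cdot\phi_0r .
\]
Since $d\,\E w^2=1$, these two displays give $|\ip{\bar g-v}{e}|\le\phi_0r$. As $e$ was arbitrary, $\|\bar g-v\|\le\phi_0r$.

\paragraph{Expected progress:}
The step has length at most $\eta G_\infty\le\rho_0$, so~\eqref{eq:descent} applies. Using $\E\|g(x)\|^2\le\|\bar g\|^2+G_2$ and $\eta\phi_0\le1$, we obtain
\begin{align*}
\E\Delta(x^+)&\le\Delta(x)-\eta\ip{v}{\bar g}+\frac\eta2\|\bar g\|^2+\frac{\eta^2\phi_0}{2}G_2\\
&=\Delta(x)-\frac\eta2\|v\|^2+\frac\eta2\Big(\|\bar g-v\|^2+\eta\phi_0G_2\Big).
\end{align*}
By (A2), $\|v\|^2\ge\mu\Delta(x)$. By the bias bound and~\eqref{eq:params}, the last parenthesis is at most $\frac{\epsilon\mu}{120}+\frac{\epsilon\mu}{240}=\mu c$. This proves the first claim.

\paragraph{The bound on $\alpha$:}
As $\eta\le1/(2\phi_0)$, it suffices to check that the familiar inequality $\mu\le2\phi_0$ holds under local smoothness. At a point of $\G$ where $\|\nabla f\|>\phi_0\rho_0$, a step of length $\rho_0$ along $-\nabla f$ lowers $f$ by at least $\phi_0\rho_0^2/2$, by~\eqref{eq:descent}, and leaves the gradient nonzero, by (A1). Since $\nabla f(x_0)\ne0$ and $f$ is bounded below, finitely many such steps lead from $x_0$ to some $y\in\G$ with $0<\|\nabla f(y)\|\le\phi_0\rho_0$. There,~\eqref{eq:descent} with $h=-\nabla f(y)/\phi_0$ and (A2) give
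\[
\frac{\|\nabla f(y)\|^2}{2\phi_0}\le\Delta(y)\le\frac{\|\nabla f(y)\|^2}{\mu}.
\]
This completes the proof of the lemma, and of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:lqr}}

Let $K\in\G$, so that $\C(K)\le J$, and note that $r\le J/\lambda\le\rho_0$. Lemma~\ref{lem:lqr}(b) gives $\C(K+ru)\le J+\lambda r\le2J$. The one-point bounds now follow from Lemma~\ref{lem:lqr}(c).

For the two-point estimate, fix $\xi$ and write $g(K)=D\,h(u)\,u$, where
\[
h(u)=\frac{F(K+ru,\xi)-F(K-ru,\xi)}{2r}.
\]
The function $h$ is odd and $\|\nabla h\|\le C_m\lambda$ on the unit ball, so $\|g(K)\|\le DC_m\lambda$. For the variance we use concentration on the sphere, following Shamir~\cite{shamir}. The Poincar\'e inequality on the unit sphere of $\mathbb R^D$, $D\ge2$, states that $\E h^2\le\E\|\nabla h\|^2/(D-1)$ for every smooth $h$ of mean zero (see~\cite{bgl}). Thus $\E\|g(K)\|^2=D^2\,\E h^2\le2DC_m^2\lambda^2$. For $D=1$, this already follows from the bound on $\|g(K)\|$.

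Theorem~\ref{thm:main} now applies by Lemma~\ref{lem:lqr}(a). For small $\epsilon$, the first restriction on $\eta$ is the active one. Then $T=\lceil960\,\phi_0G_2\ell/(\mu^2\epsilon)\rceil$, which gives the last column of the table. \qed

\section{Discussion}

Once the failure probability is viewed as a function of the starting point, the local nature of the assumptions requires no separate stability argument. The proof uses the gradient estimate only through its bias, its variance and its almost sure bound, so it applies unchanged to minibatched estimates.

The method has a clear limit. The bound $V_T(\Delta_0)$ is never below $1/10$, the ratio of the initial gap to the height of the sublevel set. Much higher confidence on the same set calls for more than first moments, as in~\cite{lixie}. It would be interesting to know whether a nonlinear choice of $V_n$ recovers those guarantees by an equally short induction.

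\appendix
\section{Properties of the LQR problem}\label{app:lqr}

We prove Lemma~\ref{lem:lqr}. Write $\bar B=\sqrt\gamma B$ and $L_K=\sqrt\gamma(A-BK)$. Let $\C(K;s)$ be the noiseless cost from the initial state $s$. If $\C(K)<\infty$, then the series
\[
P_K=\sum_{t\ge0}(L_K^t)^\top(Q+K^\top RK)L_K^t,\qquad
\Sigma_K=\sum_{t\ge0}L_K^t(L_K^t)^\top
\]
converge, with $\C(K;s)=s^\top P_Ks$ and $\C(K)=\tr P_K\ge\sigma_{\min}(Q)\tr\Sigma_K$. Fix $K\in\G$ and abbreviate $P=P_K$, $L=L_K$. Then
\begin{equation}\label{eq:lyap}
P=Q+K^\top RK+L^\top PL,\qquad \sigma_{\min}(Q)I\preceq P\preceq JI .
\end{equation}

\subsection{Proof of (A1) and part (b)}

The cost is known to be analytic~\cite{bu}. We bound it on a complex ball, so that Cauchy's estimates give all the derivative bounds at once.

On $\mathbb C^m$, use the standard Lyapunov norm $|y|_P=\|P^{1/2}y\|$. By~\eqref{eq:lyap}, $|Ly|_P^2\le(1-\frac1\kappa)|y|_P^2$, and so $|Ly|_P\le(1-\frac1{2\kappa})|y|_P$. For a complex matrix $H$ with $\|H\|\le2\rho_0$, the choice of $\rho_0$ ensures that
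\[
|\bar BHy|_P\le2\rho_0\sqrt\kappa\,\|B\|_{\rm op}\,|y|_P\le\frac{|y|_P}{4\kappa},
\qquad \|R^{1/2}Hy\|\le|y|_P .
\]
Hence $L_{K+H}=L-\bar BH$ contracts this norm by the factor $1-\frac1{4\kappa}$. By~\eqref{eq:lyap} and the triangle inequality, we also have
\[
\big|y^\top\big(Q+(K+H)^\top R(K+H)\big)y\big|
\le\|Q^{1/2}y\|^2+\|R^{1/2}(K+H)y\|^2\le4|y|_P^2 .
\]
The $t$-th term of the series for $\C(K+H;s)$ is therefore a polynomial in $H$ of modulus at most $4(1-\frac1{4\kappa})^{2t}s^\top Ps$. So the sum is holomorphic on $\|H\|<2\rho_0$, and is bounded there by $16\kappa\,s^\top Ps$.

Take a real $K'$ with $\|K'-K\|\le\rho_0$ and a real $U$ with $\|U\|=1$. Cauchy's estimates for $\zeta\mapsto\C(K'+\zeta U;s)$ on the disc $|\zeta|<\rho_0$ give
\[
|\ip{\nabla\C(K';s)}{U}|\le\frac{16\kappa\,s^\top Ps}{\rho_0},\qquad
|\nabla^2\C(K';s)[U,U]|\le\frac{32\kappa\,s^\top Ps}{\rho_0^2}.
\]
As $s_0^\top Ps_0\le C_mJ$, the sample gradient has norm at most $C_m\lambda$. Summing over $s$ in an orthonormal basis and using $\tr P\le J$ gives $\|\nabla\C(K')\|\le\lambda$ and $\|\nabla^2\C(K')\|_{\rm op}\le\phi_0$. This proves (b) and (A1). The same argument with a larger $J$ shows that $\C$ is smooth wherever it is finite.

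\subsection{Proof of (A2)}

This argument is due to Fazel et al.~\cite{fazel}. Let $K'=K+H$ be a real policy of finite cost, and put $E=RK-\bar B^\top PL$ and $S=R+\bar B^\top P\bar B$. By~\eqref{eq:lyap},
\[
Q+K'^\top RK'+L_{K'}^\top PL_{K'}-P=H^\top E+E^\top H+H^\top SH .
\]
Multiply by $(L_{K'}^t)^\top$ on the left and by $L_{K'}^t$ on the right, sum over $t$, and take traces. The terms in $P$ on the left-hand side telescope, leaving
\[
\C(K')-\C(K)=\tr\big[\Sigma_{K'}(H^\top E+E^\top H+H^\top SH)\big].
\]
The uniform contraction above makes $\Sigma_{K'}$ continuous at $K$, so $\nabla\C(K)=2E\Sigma_K$. Since $\Sigma_K\succeq I$, we get $\|\nabla\C(K)\|\ge2\|E\|$. Completing the square shows that $H^\top E+E^\top H+H^\top SH\succeq-E^\top S^{-1}E$. Taking $K'=K^*$ yields
\[
\C(K)-\C(K^*)\le\frac{\tr(\Sigma_{K^*})\,\|E\|^2}{\sigma_{\min}(R)}\le\frac{\|\nabla\C(K)\|^2}{\mu}.
\]

\subsection{Proof of part (c)}

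Here $K$ is any policy of finite cost. Under random initialization, $F=s_0^\top P_Ks_0\le C_m\C(K)$.

Under noisy dynamics, view~\eqref{eq:cost} as a squared Hilbert norm of the trajectory $(s_t)_{t\ge0}$. The trajectory is the sum over $j\ge0$ of the responses to the single impulses $z_j$, and the $j$-th response has squared norm $\gamma^{j+1}z_j^\top P_Kz_j\le\gamma^{j+1}C_m\C(K)$. By the triangle inequality,~\eqref{eq:cost} is at most $\frac{\gamma}{(1-\sqrt\gamma)^2}C_m\C(K)$. The responses are independent and centered, so the mean of~\eqref{eq:cost} is $\sum_{j\ge0}\gamma^{j+1}\tr P_K=\frac{\gamma}{1-\gamma}\C(K)$. Multiplying by $(1-\gamma)/\gamma$ gives both claims. \qed

\begin{thebibliography}{99}

\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

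\bibitem{bu} J. Bu, A. Mesbahi, M. Fazel and M. Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921, 2019.

\bibitem{fazel} M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.

\bibitem{flaxman} A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem{furieri} L. Furieri, Y. Zheng and M. Kamgarpour. Learning the globally optimal distributed LQ regulator. arXiv:1912.08774, 2019.

\bibitem{kushner} H. J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem{laurenti} L. Laurenti and M. Lahijanian. A unifying perspective for safety of stochastic systems: From barrier functions to finite abstractions. arXiv:2310.01802, 2023.

\bibitem{robust} W. Li, P. Kounatidis, Z.-P. Jiang and A. A. Malikopoulos. On the robustness of derivative-free methods for linear quadratic regulator. arXiv:2506.12596, 2025.

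\bibitem{lixie} Y. Li and C. Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.

\bibitem{malik} D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. L. Bartlett and M. J. Wainwright. Derivative-free methods for policy optimization: Guarantees for linear quadratic systems. \emph{JMLR}, 21(21):1--51, 2020. Numbering follows arXiv:1812.08305.

\bibitem{mazouz} R. Mazouz, L. Laurenti and M. Lahijanian. Stochastic barrier certificates in the presence of dynamic obstacles. arXiv:2604.20208, 2026.

\bibitem{moghaddam} A. Neshaei Moghaddam, A. Olshevsky and B. Gharesifard. Sample complexity of the linear quadratic regulator: A reinforcement learning lens. \emph{JMLR}, 26:1--50, 2025.

\bibitem{shamir} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{JMLR}, 18(52):1--11, 2017.

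\bibitem{song} B. Song, S. Weissmann, M. Staudigl and A. Iannelli. Biased stochastic gradient descent under local geometry, with application to data-driven LQR. arXiv:2602.18933, 2026.

\bibitem{barrier} \emph{On the construction of barrier certificate: A dynamic programming perspective}. arXiv:2507.17222, 2025.

\end{thebibliography}

\end{document}
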